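# When a Periodically Moving Kernel Stabilizes the Uncontrolled Motion of Underactuated Balance Robots under Slow EIC-Based Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** *For a balance robot with $n$ actuated and $m<n$ unactuated coordinates, external and internal convertible (EIC) control applies no acceleration in the kernel of the inertial coupling matrix. Han and Yi observed that this kernel must move if the loop is to be stable. We ask when its motion is enough. For an exact model, a non-accelerating reference, and a periodic kernel motion that is slow relative to the balance loop, the question reduces to $\ddot e+P(t)(k_d\dot e+k_pe)=0$, where $P$ is an orthogonal projection of rank $m$ and frequency $\Omega$. If $n-m=1$, every non-constant kernel, however small its motion, gives exponential stability for all $k_d>0$ when $0<k_p\le2\Omega^2/9$. For $k_d^2\ge2k_p$ the range extends to $k_p<\Omega^2/4$, which is optimal. If $n-m\ge2$, no bound in terms of the period alone exists. Instead, if the least eigenvalue $\beta$ of the mean of $P$ is at most $1/3$, then $k_p<\beta(1-\beta)\Omega^2$ suffices for all $k_d$, and this bound is attained. For a given smooth kernel with $\beta>0$, we also find the exact threshold on $k_p$ as $k_d\to\infty$, and show that large $k_p$ causes instability whenever $k_d^2\ge2k_p$.*

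## 1 Introduction

A balance robot uses the same inputs to position its actuated coordinates and to hold its unactuated coordinates upright. EIC-based control [1] treats these tasks in sequence. It chooses an acceleration for tracking, finds the lean that balances this acceleration, and then recomputes the acceleration to produce that lean. The last step inverts the coupling matrix $D_{ua}$.

Han and Yi [2] showed that, for $n>m$, the pseudoinverse used in this step leaves the motion in $\ker D_{ua}$ uncontrolled. They required the kernel of their nominal model to be non-constant (their condition $\mathcal C_3$). Their three-link pendulum satisfied this condition and still fell, and they designed two controllers that act on the kernel directly. This leaves the role of $\mathcal C_3$ unexplained. Can the motion of the kernel alone stabilize the original controller, and how much motion does it take?

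The closest results concern feedback through a singular time-varying gain. For first-order systems, persistent excitation gives stability at every gain [3]. For a double integrator with a scalar excitation signal, stabilizing gains can be chosen from the excitation parameters [4,5]. Moving projections occur in magnetic attitude control. There, Lovera and Astolfi [6] and Celani [7] proved by averaging that sufficiently small proportional and derivative gains are stabilizing, and Ovchinnikov, Penkov and Roldugin [8] tuned the gains by Floquet theory. The theorems in [6,7] allow general inertia and nonperiodic fields, but the admissible gains depend on the strength of the excitation. For undamped periodic systems, the Lyapunov–Krein theory gives bounded solutions when the stiffness is nonnegative, has positive mean, and stays below $\Omega^2/4$ [9].

This paper gives explicit gain limits for periodic projections. The main contribution is a dichotomy. With one redundant input, there is a range of gains, determined by the period alone, in which a non-constant kernel is necessary and sufficient for stability. Neither a level of excitation nor a small damping gain is needed. With two or more redundant inputs no such range exists, and we find the sharp bound that replaces it when the excitation is weak. In particular, damping does not in general turn the boundedness in [9] into decay. The proofs rest on moment identities for the spectrum of a solution on the stability boundary.

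Section 2 reduces the closed loop to a linear periodic system. Section 3 gives gain limits that are uniform over kernel motions, and Section 4 treats a given kernel motion. Section 5 contains an example and discusses the scope of the results, and Section 6 concludes. Proofs are in the Appendix.

## 2 EIC-Based Control and Problem Statement

### 2.1 Robot Dynamics and Controller

Let $s$ be physical time and $t=\varepsilon s$ the slow time on which the kernel moves. Primes denote $d/ds$ and dots denote $d/dt$. Let $e=q_a-q_a^d\in\mathbb R^n$ be the tracking error, where the reference has zero acceleration. The model is exact, so the input can assign $e''$ freely. The unactuated coordinates $q_u\in\mathbb R^m$, $1\le m<n$, obey

$$D_{ua}e''+D_{uu}q_u''+H_u=0,\qquad H_u=G_u+C_u. \tag{1}$$

We assume the following.

- $\mathcal A_1$: $D_{ua}$, $D_{uu}$ and $G_u$ are smooth in $(t,e,q_u)$ and $T$-periodic in $t$. Each entry of $C_u$ is a quadratic form in $(e',q_u',\varepsilon)$ with coefficients of the same kind.
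- $\mathcal A_2$: $D_{uu}$ is invertible and $\operatorname{rank}D_{ua}=m$.
- $\mathcal A_3$: At $q_u=0$, the gravity term $G_u$ vanishes and $K=\partial G_u/\partial q_u$ is invertible.

Periodic coefficients arise when the reference turns revolute joints at slow commensurate rates, or when further joints follow a prescribed slow periodic motion. Assumption $\mathcal A_3$ says that $q_u$ measures the lean from a nondegenerate upright posture.

All gains are positive scalars. The external input is $v^{\rm ext}=-\varepsilon k_de'-\varepsilon^2k_pe$. The balance equilibrium $q_u^e$ is the solution near zero of $D_{ua}v^{\rm ext}+H_u|_{q_u'=0}=0$. The EIC-based control is

$$e''=-D_{ua}^+\big(H_u+D_{uu}v_u^{\rm int}\big),\qquad v_u^{\rm int}=-k_{d2}q_u'-k_{p2}(q_u-q_u^e)+\varepsilon^3f, \tag{2}$$

where $D_{ua}^+$ is the Moore–Penrose inverse. The function $f(t,e,\dot e,\varepsilon)$ is smooth and $T$-periodic, and may be zero. It stands for a state-based estimate of the feedforward terms containing derivatives of $q_u^e$. We do not treat exact differentiation of $q_u^e$ along the closed loop.

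### 2.2 Motion in the Kernel

If the columns of $V_n$ span $\ker D_{ua}$, then (2) gives $V_n^\top e''=0$. For a constant kernel, $V_n^\top e$ therefore drifts freely, as in Lemma 1 of [2]. For a moving kernel, $(V_n^\top e)''$ also contains derivatives of $V_n$, which couple it to the controlled directions.

Put $P(t)=(D_{ua}^+D_{ua})(t,0,0)$. This is the orthogonal projection whose kernel is $\ker D_{ua}$. The coupling is described by

$$\mathcal S:\qquad \ddot e+P(t)\,(k_d\dot e+k_pe)=0. \tag{3}$$

We say that a periodic linear system, or a periodic solution, has *index* $p$ if it has no Floquet multiplier on the unit circle and exactly $p$ outside it, counted with multiplicity. Index zero means exponential stability. The following lemma is proved in Appendix A.1.

**Lemma 1.** *Assume $\mathcal A_1$–$\mathcal A_3$, and suppose that $\mathcal S$ has index $p$. For all sufficiently small $\varepsilon>0$, the closed loop (1)–(2) has a locally unique $T$-periodic solution with $e=O(\varepsilon)$ and $q_u=O(\varepsilon^2)$. This solution has index $p$.*

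Write $\langle\cdot\rangle$ for the time average, and define

$$\Omega=2\pi/T,\qquad \beta=\lambda_{\min}\langle P\rangle .$$

Taking the trace gives $\beta\le m/n$. We have $\beta>0$ exactly when no fixed nonzero vector stays in the kernel. This is necessary for exponential stability, since such a vector is a constant solution. For $n-m=1$, it says just that the kernel is not constant.

*Problem Statement:* Find conditions on the gains and the kernel motion under which $\mathcal S$ is exponentially stable, and determine whether non-constancy of the kernel can be sufficient.

## 3 Gain Limits Uniform over Kernel Motions

In this section $P$ is any measurable $T$-periodic family of real orthogonal projections of rank $m$. Identities in $t$ hold almost everywhere. We use the gain condition

$$\mathcal G:\qquad k_p\le\tfrac29\Omega^2,\qquad\text{or}\qquad k_p<\tfrac14\Omega^2\ \text{ and }\ k_d^2\ge2k_p .$$

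### 3.1 Solutions on the Stability Boundary

Rescale time so that $\Omega=1$. The gains become $k=k_p/\Omega^2$ and $d=k_d/\Omega$. For a solution $e$, define the residual

$$r=\ddot e+d\dot e+ke=(I-P)(d\dot e+ke).$$

The residual lies in the kernel of $P$ and the acceleration lies in its range. Since $P$ is real, every complex solution satisfies both

$$r^*\ddot e=0\qquad\text{and}\qquad r^\top\ddot e=0. \tag{4}$$

The first identity fixes the mean and variance of the velocity spectrum, whatever the damping (Appendix A.2).

**Lemma 2.** *Let $\beta>0$, and suppose that $\mathcal S$ has a multiplier on the unit circle. Then it has a complex solution $e=\sum_{j\in\mathbb Z}e_j\exp(i\xi_jt)$, with $\xi_j=\mu+j$ and $0\le\mu\le\frac12$, such that $z_j=i\xi_je_j$ and $\rho_j=|z_j|^2$ satisfy*

$$\sum_j\rho_j=1,\qquad \sum_j\xi_j\rho_j=0,\qquad \sum_j\xi_j^2\rho_j=k. \tag{5}$$

Expand the residual of this solution as $r=\sum_jr_j\exp(i\xi_jt)$, and put $S=\sum_{j\ne0}|r_j|^2$. The next lemma is the main estimate, and is proved in Appendix A.3.

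**Lemma 3.** *In the setting of Lemma 2, assume $\mathcal G$, and write $k=b(1-b)$ with $0<b<\frac12$. Then $r_0\ne0$ and*

$$S\le\frac{b}{1-b}\,|r_0|^2, \tag{6}$$

$$S<\sqrt{|r_0|^4-|r_0^\top r_0|^2}. \tag{7}$$

Inequality (6) says that one harmonic dominates the residual. The right side of (7) is twice the area spanned by the real and imaginary parts of $r_0$. Thus the dominant harmonic spans a real plane, and the others are too small to flatten the residual onto a line.

### 3.2 Stability Results

The following theorems are proved in Appendix A.4.

**Theorem 1.** *Let $n-m=1$ and assume $\mathcal G$. Then $\mathcal S$ is exponentially stable if and only if the kernel of $P$ is not constant.*

**Theorem 2.** *Let $n>m$ and $\hat\beta=\min\{\beta,\frac12\}$. If $\mathcal G$ holds and*

$$k_p<\hat\beta(1-\hat\beta)\,\Omega^2, \tag{8}$$

*then $\mathcal S$ is exponentially stable. In particular, if $\beta\le\frac13$, then (8) alone gives stability for every $k_d>0$.*

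The condition $\beta\le\frac13$ holds automatically when $n\ge3m$.

### 3.3 Sharpness

The next result is proved by explicit solutions in Appendix A.5.

**Theorem 3.** *In each of the following cases there is a smooth $T$-periodic $P$ with $\beta>0$ such that $\mathcal S$ is not asymptotically stable for any $k_d>0$:*

*(a) any $n,m$ with $n-m=1$, and $k_p=\Omega^2/4$;*

*(b) $(n,m)=(4,2)$, any prescribed $\beta\in(0,\frac12]$, and $k_p=\beta(1-\beta)\Omega^2$;*

*(c) any $n,m$ with $n-m\ge2$, and some $k_p$ below any prescribed positive number.*

Parts (a) and (b) show that the constant $1/4$ in Theorem 1 and the dimension-independent bound (8) cannot be raised. Part (c) shows that a gain limit depending only on the period exists exactly when $n-m=1$.

## 4 Gain Limits for a Given Kernel Motion

In this section $P$ is $T$-periodic and of class $C^2$, and $\beta>0$.

### 4.1 The Exact Threshold under Heavy Damping

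Call $w(t)\in\ker P(t)$ a *parallel field* if $\dot w$ is orthogonal to the kernel. This is the adiabatic transport of Kato [10]. Parallel fields form a space of dimension $n-m$, and their inner products are constant. Let the columns of $F(t)$ be an orthonormal basis of this space. By Floquet theory $F$ and $\dot F$ are almost periodic, so we can define

$$B=\langle F\rangle,\qquad R=\langle\dot F^\top\dot F\rangle,\qquad W=\langle(F-B)^\top(F-B)\rangle=I-B^\top B .$$

No nonzero parallel field is constant, so $R$ and $W$ are positive definite. Let $\lambda_1\le\dots\le\lambda_{n-m}$ be the roots of $\det(R-\lambda W)=0$. Then

$$\lambda_1=\min_{w\ne0\text{ parallel}}\ \frac{\langle|\dot w|^2\rangle}{\langle|w-\langle w\rangle|^2\rangle} \tag{9}$$

is the least mean-square frequency of a parallel field. The following theorem is proved in Appendix A.6.

**Theorem 4.** *Fix $k_p\notin\{\lambda_1,\dots,\lambda_{n-m}\}$. For all sufficiently large $k_d$, the index of $\mathcal S$ is the number of $\lambda_i$ below $k_p$. Thus $\mathcal S$ is exponentially stable for large $k_d$ if $k_p<\lambda_1$, and unstable for large $k_d$ if $k_p>\lambda_1$.*

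### 4.2 Instability at Large Proportional Gain

Let $\ell=\max_t\max\{\|\dot P\|/\Omega,\ \|\ddot P\|/\Omega^2\}$, in the operator norm. The following theorem is proved in Appendix A.7.

**Theorem 5.** *If $k_p>81\,\ell^2\Omega^2/\beta$ and $k_d^2\ge2k_p$, then $\mathcal S$ has index $n-m$.*

A stiff, well-damped tracking loop therefore has one exponentially growing mode for each redundant input.

## 5 Example and Discussion

### 5.1 Pendulum on a Turntable

Consider a horizontal two-axis stage with position $e\in\mathbb R^2$. It carries a turntable whose angle $\varphi(t)$ is prescribed, smooth and $T$-periodic. A point-mass pendulum of length $l$ is hinged on the turntable and leans by $\theta$ in the direction $\varphi$. Equation (1) becomes

$$\cos\theta\,[\cos\varphi\ \ \sin\varphi]\,e''+l\theta''-l\varphi'^2\sin\theta\cos\theta-g\sin\theta=0 .$$

Here $n=2$, $m=1$, and $\mathcal A_1$–$\mathcal A_3$ hold near $\theta=0$. With $f=0$, the upright rest state solves the closed loop exactly.

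If the turntable is fixed, one stage direction drifts. If it moves at all and $\mathcal G$ holds, Theorem 1 and Lemma 1 show that the rest state is locally exponentially stable for small $\varepsilon$. No controller acting in the kernel is needed.

For $\varphi=a\sin\Omega t$ with $a\neq0$, the parallel field is $w=(-\sin\varphi,\cos\varphi)$. Formula (9) gives

$$\lambda_1=\frac{a^2\Omega^2}{2\,(1-J_0(a)^2)},$$

where $J_0$ is the Bessel function. As $a\to0$, this threshold tends to $\Omega^2$, although $\beta$ tends to zero.

### 5.2 Discussion

Theorem 1 makes the admissible gains independent of the size of the kernel motion. It gives no uniform decay rate, since the multipliers approach those of a constant kernel as the motion shrinks. The admissible $\varepsilon$ in Lemma 1 may likewise depend on the kernel and the gains.

Equation (3) with $(n,m)=(3,2)$ is also the linearized attitude loop of a spacecraft with spherical inertia whose PD torque is projected orthogonally to a periodic magnetic field. For that model, Theorem 1 replaces the small-gain conditions of [6,7] by one that depends only on the period.

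Three matters are not settled here.

1. We do not know whether Theorem 1 holds for $\frac29<k_p/\Omega^2<\frac14$ when $k_d^2<2k_p$.
2. An accelerating reference forces the error dynamics and, if the kernel depends on the state, adds a term to their linearization. Our theorems therefore do not cover the three-link experiment in [2].
3. We have not included errors of a learned model.

## 6 Conclusion

For slow periodic kernel motion and non-accelerating references, the original EIC-based control can stabilize the directions in which it applies no acceleration. With one redundant input and gains satisfying $\mathcal G$, a non-constant kernel is necessary and sufficient for stability of the reduced loop. With more redundant inputs, the gain limit must also depend on how much the kernel moves. Under heavy damping, the exact limit is the least mean-square frequency of a parallel field in the kernel.

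## Appendix A: Proofs

Except in A.1 and A.6, we take $\Omega=1$. For vector functions, $\|v\|^2=\langle|v|^2\rangle$.

### A.1 Proof of Lemma 1

Since $D_{ua}D_{ua}^+=I$, equations (1) and (2) give $q_u''=v_u^{\rm int}$. Put $q_u=\varepsilon^2\phi$, $q_u'=\varepsilon^2\psi$ and $v=-k_d\dot e-k_pe$. By $\mathcal A_1$ and $\mathcal A_3$,

$$H_u=\varepsilon^2\big(K\phi+c(t,e,\dot e)+O(\varepsilon)\big)$$

for a smooth function $c$. The implicit function theorem gives $q_u^e=\varepsilon^2(\phi^e+O(\varepsilon))$, where $K\phi^e+c+D_{ua}v=0$. With $\chi=-k_{d2}\psi-k_{p2}(\phi-\phi^e)$, the closed loop is

$$\ddot e=-D_{ua}^+(K\phi+c+D_{uu}\chi)+O(\varepsilon),\qquad \varepsilon\dot\phi=\psi,\qquad \varepsilon\dot\psi=\chi+O(\varepsilon).$$

The matrices are evaluated at $q_u=0$, and the remainders are smooth and periodic.

The fast subsystem is linear and Hurwitz about $\phi=\phi^e$, $\psi=0$. On this manifold the slow equation is $\ddot e=D_{ua}^+D_{ua}v$. It has the solution $e=0$, along which $v=0$, so its variational equation is (3).

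By Fenichel's theorem [11], a compact piece of a normally attracting critical manifold persists as a locally invariant, exponentially attracting manifold, whose slow vector field is $O(\varepsilon)$-close in $C^1$ to the limiting one. Apply it with $t$ as a slow variable on the circle. The hyperbolic fixed point $e=\dot e=0$ of the period map persists, moves by $O(\varepsilon)$, and keeps its index. The $2m$ transverse multipliers lie inside the unit circle. ∎

### A.2 Proof of Lemma 2

After complex conjugation if necessary, the multiplier is $\exp(2\pi i\mu)$ with $0\le\mu\le\frac12$. Let $e$ be a corresponding Floquet solution. It is not constant because $\beta>0$, so we can normalize $\|\dot e\|=1$. Since $r_j=(k-\xi_j^2+id\xi_j)e_j$, Parseval's identity and (4) give

$$0=\langle r^*\ddot e\rangle=\sum_j(\xi_j^2-k+id\xi_j)\rho_j .$$

Taking real and imaginary parts proves (5). ∎

### A.3 Proof of Lemma 3

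**Step 1: Moments.** If $\mu=0$, then $\rho_0=0$ and (5) gives $k\ge1$, contrary to $\mathcal G$. Hence $\mu>0$. Put $\kappa=k+\mu^2$ and $\tau=1-\rho_0$. By (5),

$$\sum_jj\rho_j=-\mu,\qquad \sum_jj^2\rho_j=\kappa. \tag{10}$$

Thus $\mu\le\kappa$ and $\tau\le\kappa$. The first inequality reads $\mu(1-\mu)\le b(1-b)$. It follows that $\mu\le b$, and then that $\kappa\le b<\frac12$.

Applying Cauchy–Schwarz to $\mu\rho_0=-\sum_{j\ne0}\xi_j\rho_j$ gives $\mu^2\rho_0^2\le\tau(k-\mu^2\rho_0)$, that is,

$$k\tau\ge\mu^2\rho_0. \tag{11}$$

We have $r_j=(d+ix_j)z_j$ with $x_j=\xi_j-k/\xi_j$. In particular $r_0\ne0$, because $\rho_0>\frac12$. Put $\alpha_0=k-\mu^2=\mu|x_0|>0$. Since $x_j^2=(\xi_j^2-k)-k(1-k/\xi_j^2)$, equation (5) yields

$$S=d^2\tau+\alpha_0\rho_0-k\sum_{j\ne0}\Big(1-\frac{k}{\xi_j^2}\Big)\rho_j .$$

For $j\ne0$ we have $|\xi_j|\ge1-b$, so $1-k/\xi_j^2\ge(1-2b)/(1-b)$. With (11),

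$$S\le d^2\tau+\rho_0\Big(\alpha_0-\mu^2\,\frac{1-2b}{1-b}\Big). \tag{12}$$

**Step 2: Proof of (6).** Write $\mu^2=b^2y$ with $0<y\le1$. Then

$$\alpha_0=b(1-b-by),\qquad x_0^2=\frac{(1-b-by)^2}{y},\qquad b-\tau\ge b-\kappa=b^2(1-y).$$

Substituting in (12) and factoring,

$$\begin{aligned}\frac{b}{1-b}|r_0|^2-S&\ge d^2\,\frac{b-\tau}{1-b}+\rho_0\,\frac by\,(1-y)(1-b-2by)\\&\ge(1-y)\Big[\frac{d^2b^2}{1-b}+\rho_0\,b(1-3b)\Big].\end{aligned}$$

If $b\le\frac13$, the bracket is positive. If $b>\frac13$, then $k>\frac29$, so $\mathcal G$ gives $d^2\ge2b(1-b)$. The bracket is then at least $2b^3+b(1-3b)=b(1-b)(1-2b)>0$. This proves (6).

**Step 3: The bilinear identity.** Put $c_j=z_j^\top z_{-j}$, so that $c_j=c_{-j}$ and $|c_j|\le\sqrt{\rho_j\rho_{-j}}$. Averaging $\exp(-2i\mu t)\,r^\top\ddot e=0$ gives $\sum_ji\xi_j(d+ix_{-j})c_j=0$. After symmetrizing in $j$, this becomes

$$\sum_j(\alpha_j+id\mu)\,c_j=0,\qquad \alpha_j=j^2-\mu^2-k\,\frac{j^2+\mu^2}{j^2-\mu^2}.$$

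The formula agrees with $\alpha_0$ above. For $j\ne0$, we have $\frac34-\frac14\cdot\frac53\le\alpha_j\le j^2-\kappa$. Therefore

$$\mu^2(x_0^2+d^2)\,|c_0|^2\le\Big(1+\frac{d^2\mu^2}{(1-\kappa)^2}\Big)\Gamma^2,\qquad \Gamma=\sum_{j\ne0}(j^2-\kappa)\sqrt{\rho_j\rho_{-j}}. \tag{13}$$

**Step 4: Asymmetry of the spectrum.** We claim that

$$\Gamma\le\rho_0\sqrt{\kappa^2-\mu^2}. \tag{14}$$

If $\mu=\kappa$, then (10) gives $\sum_jj(j+1)\rho_j=0$. Only $\rho_0$ and $\rho_{-1}$ are then nonzero, and $\Gamma=0$.

Otherwise define $\vartheta\in(0,\pi/2)$ by $\sin\vartheta=\mu/\kappa$, and set

$$q_j=(j^2-\kappa)\cos\vartheta+(1-\kappa)(j+j^2\sin\vartheta)\tan\vartheta .$$

By (10), $\sum_jq_j\rho_j=0$. Also $q_0=-\sqrt{\kappa^2-\mu^2}$. For $j\ne0$ we have $q_j+q_{-j}>0$, and expansion gives

$$q_jq_{-j}-(j^2-\kappa)^2=(j^2-1)\sin^2\vartheta\,\Big[(1-2\kappa)j^2+\kappa^2+(1-\kappa)^2j^2\tan^2\vartheta\Big]\ge0 .$$

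Hence $q_{\pm j}>0$ and $q_j\rho_j+q_{-j}\rho_{-j}\ge2(j^2-\kappa)\sqrt{\rho_j\rho_{-j}}$. Summing over $j\ge1$ proves (14).

**Step 5: Proof of (7).** Combine (13) and (14), and use $\mu^2x_0^2=\kappa^2-4k\mu^2$. This gives

$$(x_0^2+d^2)(\rho_0^2-|c_0|^2)\ge\rho_0^2\,(1-4k+d^2\eta^2),\qquad \eta=\frac{\sqrt{1-\kappa-k}}{1-\kappa}.$$

Let $M$ be the right side of (7). Then $M^2=(x_0^2+d^2)^2(\rho_0^2-|c_0|^2)$. Since $1-4k=(1-2b)^2$, Cauchy–Schwarz gives

$$M\ge\rho_0\big(|x_0|(1-2b)+d^2\eta\big).$$

By (12) and $\tau\le\kappa$, we have $S\le\rho_0\big(\mu|x_0|+d^2\kappa/(1-\kappa)\big)$. Hence

$$\frac{M-S}{\rho_0}\ge|x_0|(1-2b-\mu)+d^2\,\frac{\sqrt{1-\kappa-k}-\kappa}{1-\kappa}. \tag{15}$$

The second term is positive, because $1-\kappa-k>\frac14>\kappa^2$. If $b\le\frac13$, the first term is nonnegative, and (7) follows.

Now let $b>\frac13$, so that $k>\frac29$ and $d^2\ge2k$. Put $\delta=\frac12-\kappa\in(0,\frac13)$. The first term in (15) is at least

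$$-\alpha_0=\kappa-2k\ge4k\kappa-2k=-4k\delta .$$

Since $2\delta+4\delta^3\le1$, we also have

$$\sqrt{1-\kappa-k}>\sqrt{\tfrac14+\delta}\ge\tfrac12+2\delta^2 .$$

The fraction in (15) therefore exceeds $(\delta+2\delta^2)/(\frac12+\delta)=2\delta$. The second term then exceeds $4k\delta$, and again $M>S$. ∎

### A.4 Proofs of Theorems 1 and 2

Necessity in Theorem 1 was noted in Section 2.2. Under either sufficient condition we have $\beta>0$. Suppose that a multiplier lies on the unit circle, and take the solution of Lemma 2.

*Under the hypotheses of Theorem 1.* The kernel is a real line, so $r(t)$ is a complex multiple of a real vector. Thus $rr^*$ is real, and averaging gives $\sum_j\operatorname{Im}(r_jr_j^*)=0$.

For $v=v_1+iv_2$ with $v_1,v_2$ real, the matrix $\operatorname{Im}(vv^*)=v_2v_1^\top-v_1v_2^\top$ has operator norm

$$\sqrt{|v_1|^2|v_2|^2-(v_1^\top v_2)^2}=\tfrac12\sqrt{|v|^4-|v^\top v|^2}\le\tfrac12|v|^2 .$$

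The triangle inequality gives $\sqrt{|r_0|^4-|r_0^\top r_0|^2}\le S$, contradicting (7).

*Under the hypotheses of Theorem 2.* Since $r=(I-P)r$,

$$|r_0|^2=\big\langle\exp(-i\mu t)\,((I-P)r_0)^*r\big\rangle\le\sqrt{1-\beta}\;|r_0|\,\|r\| .$$

By (6), $\|r\|^2\le|r_0|^2/(1-b)$. Hence $\beta\le b$, whereas (8) says that $b<\hat\beta$.

In both cases, then, no multiplier lies on the unit circle. The hypotheses persist when $k$ decreases with $d$ fixed, and the multipliers depend continuously on $k$. It remains to prove stability for small $k>0$.

Put $a=k/d$, $\sigma=\dot e+ae$ and $y=ae$. Then

$$\dot\sigma=-dP\sigma+a(\sigma-y),\qquad \dot y=a(\sigma-y).$$

Along $\dot\sigma=-dP\sigma$ the norm is nonincreasing. It can be constant over a period only if $\sigma$ is a constant kernel vector, hence zero. This system is therefore exponentially stable. It has a bounded, uniformly positive Lyapunov matrix $H(t)$ for which $\sigma^\top H\sigma$ has derivative $-|\sigma|^2$.

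For the coupled system, $V=\sigma^\top H\sigma+|y|^2$ satisfies

$$\dot V\le-(1-Ca)|\sigma|^2+Ca|\sigma||y|-2a|y|^2,$$

with $C$ independent of $a$. The right side is negative definite for small $a>0$. ∎

### A.5 Proof of Theorem 3

Let $u(t)=\sum_lu_l\exp(i\omega_lt)$ be a finite sum with mutually orthogonal coefficients. Put $a_l=|u_l|^2$, assume $\sum_la_l=1$, and take $P=uu^*$. Suppose that a real number $\nu$ and the gain $k$ satisfy

$$\sum_l\frac{a_l}{\nu+\omega_l}=0,\qquad \sum_l\frac{a_l}{(\nu+\omega_l)^2}=\frac1k. \tag{16}$$

Then $e=\sum_lu_l(\nu+\omega_l)^{-2}\exp(i(\nu+\omega_l)t)$ satisfies $P\dot e=0$ and $kPe=\exp(i\nu t)u=-\ddot e$. It is a non-decaying solution for every $d$. Taking the direct sum of $P$ with an identity matrix raises $m$ without changing $n-m$.

(a) Take $u=(\cos\frac t2,\sin\frac t2)$, so that $P$ has period $2\pi$. Then (16) holds with $\nu=0$ and $k=\frac14$.

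(b) Take $u=(\sqrt\beta,\sqrt{1-\beta}\exp(it))$ in $\mathbb C^2=\mathbb R^4$. Then $P$ is a real orthogonal projection of rank two, and its mean has eigenvalues $\beta$ and $1-\beta$. Equation (16) holds with $\nu=-\beta$ and $k=\beta(1-\beta)$.

(c) Put $N=n-m+1\ge3$ and $J=\lfloor N/2\rfloor$. Let $u\in\mathbb R^N$ have coordinate pairs $\sqrt{2a_l}(\cos lt,\sin lt)$ for $1\le l\le J$, and a constant coordinate $\sqrt{a_0}$ if $N$ is odd. Choose all weights positive, with $a_{-l}=a_l$ and sum one. Then $\beta>0$.

The first sum in (16) has a zero $\nu$ between its poles $J-1$ and $J$. At this zero,

$$\frac{a_J}{J-\nu}=\sum_{l\ne-J}\frac{a_l}{\nu+l}\ge\frac{1-a_J}{2J}.$$

Hence $k\le(J-\nu)^2/a_J\le4J^2a_J/(1-a_J)^2$, which tends to zero with $a_J$. ∎

### A.6 Proof of Theorem 4

Complete $F$ to an orthogonal matrix $U=[F\ E]$ that solves $\dot U=(\dot PP-P\dot P)U$. The columns of $E$ span the range of $P$. With $\Lambda=E^\top\dot F$, we have $\dot F=E\Lambda$ and $\dot E=-F\Lambda^\top$. Both $\Lambda$ and $\dot\Lambda$ are bounded.

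**Slow and fast variables.** Put $h=1/k_d$, and define $\gamma$ and $\phi$ by

$$k_d\dot e+k_pe=F\gamma-hE\phi .$$

Then $\ddot e=hE\phi$. With $g=F\gamma-hE\phi-k_pe$, differentiation gives the exact equations

$$\dot e=hg,\qquad \dot\gamma=h(k_pF^\top g-\Lambda^\top\phi),\qquad h\dot\phi=\Lambda\gamma-\phi-hk_pE^\top g .$$

In the variables $x=(e,\gamma)$ and $\psi=\phi-\Lambda\gamma$, uniformly in $t$,

$$\dot x=h\big(A(t)+O(h)\big)x+O(h)\psi,\qquad h\dot\psi=-\psi+O(h)x+O(h^2)\psi,$$

where

$$A=\begin{bmatrix}-k_pI&F\\-k_p^2F^\top&k_pI-\dot F^\top\dot F\end{bmatrix}.$$

**The averaged matrix.** Let $\bar A=\langle A\rangle$. A Schur complement gives

$$\det(\lambda I-\bar A)=(\lambda+k_p)^m\det\big(\lambda^2I+\lambda R+Q\big),\qquad Q=k_p(R-k_pW).$$

The matrix $Q$ is symmetric and nonsingular, and $R$ is positive definite. There is therefore no imaginary root: a null vector $v$ at $\lambda=i\omega$ would give $\omega v^*Rv=0$, and $\omega=0$ is excluded.

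This remains true if we keep $Q$ fixed and deform $R$ to $I$ through positive definite matrices. The polynomial matrix can then be diagonalized. It follows that the number $p$ of eigenvalues of $\bar A$ with positive real part equals the number of negative eigenvalues of $Q$. This is the number of $\lambda_i$ below $k_p$.

**Return to the periodic system.** We use the standard averaging substitution [12]. Let

$$Y(t)=\int_0^\infty\exp(-h\zeta)\,\big(A(t-\zeta)-\bar A\big)\,d\zeta .$$

Then $\dot Y=A-\bar A-hY$, and almost periodicity gives $h\sup_t\|Y\|\to0$ as $h\to0$. With $x=(I+hY)y$, we obtain $\dot y=h(\bar A+o(1))y+O(h)\psi$.

By splitting $\bar A$ into its stable and unstable parts, choose a nonsingular symmetric $H$ with $p$ negative eigenvalues and $H\bar A+\bar A^\top H\le-I$. For small $h$, the form $V=y^\top Hy+h|\psi|^2$ satisfies

$$\dot V\le-h(1-o(1))|y|^2+Ch|y||\psi|-(2-o(1))|\psi|^2\le-\tfrac h2|y|^2-|\psi|^2 .$$

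For fixed $h$, all the changes of variables and their inverses are bounded in $t$. A solution bounded on $\mathbb R$ is therefore square integrable, which excludes multipliers on the unit circle.

Finally, $V$ is positive on nonzero solutions that decay as $t\to\infty$, and negative on those that decay as $t\to-\infty$. These two subspaces are complementary, so the second has dimension $p$. ∎

### A.7 Proof of Theorem 5

A unit vector $v\in\ker P(0)$ satisfies $|P(t)v|\le\ell|t|$. Averaging the square over $[-\pi,\pi]$ gives $\beta\le\pi^2\ell^2/3$, so the hypothesis implies $k>1$.

Suppose that a multiplier lies on the unit circle. The solution of Lemma 2 has $\|\dot e\|=1$ and $\|\ddot e\|=\sqrt k$. Its harmonics with $j\ne0$ have total norm at most $2$, because $|\xi_j|\ge\frac12$. From $kPe=-\ddot e-dP\dot e$ we get $\|Pe\|\le1+d/k$. Hence $\sqrt\beta\,|e_0|\le3+d/k$, and

$$\|e\|\le(5+d/k)/\sqrt\beta. \tag{17}$$

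Let $\partial$ denote differentiation in $t$, and put $L=\partial^2+d\partial+k$. Differentiating $Pr=0$ gives $P\,L\dot e=-\dot Pr$, and hence

$$L(P\dot e)=\partial(\dot P\dot e)-k\dot Pe .$$

Since $\partial(P\dot e)=\dot P\dot e+\ddot e$, inverting $L$ harmonic by harmonic gives

$$\ddot e=(\partial^2L^{-1}-1)(\dot P\dot e)-k\,\partial L^{-1}(\dot Pe). \tag{18}$$

For $d^2\ge2k$ and real $\xi$, we have $|L(i\xi)|\ge\max\{k,\xi^2,d|\xi|\}$. The first term in (18) thus has norm at most $2\ell$. For the second term we use (17).

- If $d\ge k$, its norm is at most $(k/d)\,\ell\|e\|\le6\ell/\sqrt\beta$.
- If $d\le k$, its norm is at most $\|\partial(\dot Pe)\|\le\ell+6\ell/\sqrt\beta$.

In either case $\sqrt k\le9\ell/\sqrt\beta$, contrary to the hypothesis.

The index is therefore defined and constant on the connected region $\{k>81\ell^2/\beta,\ d^2\ge2k\}$. This region contains points with $k_p>\lambda_{n-m}$ and $k_d$ arbitrarily large. By Theorem 4, the index is $n-m$. ∎
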